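\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\rob}{\mathcal T}
\newcommand{\Hb}{\bar H}
\newcommand{\Lb}{\bar L}
\newcommand{\key}{\mathsf k}
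\newcommand{\rec}{\mathsf R}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Sel}{Sel}

\title{The Minimax Rate of Online Distributionally Robust\\ Multi-Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how many episodes of play are needed to learn a robust coarse correlated equilibrium (CCE) of a general-sum Markov game without a simulator. Player $i$ guards against a total-variation (TV) ball of radius $\rho_i$ around the transition distribution of each stage, state, and joint action. Under the usual fail-state assumption, and with no coverage condition, we give a decentralized algorithm that finds an $\varepsilon$-robust CCE in $\widetilde O(SA_*D^4/\varepsilon^2)$ episodes. Here $S$ counts the states, $A_*$ is the size of the largest individual action set, and $D=\min\{H,1/\min_i\rho_i\}$ for horizon $H$. We prove a lower bound of the same order when the state and action sets are polynomially large in $D$. The learned policy depends on the history; a Markov equilibrium can be learned in $\widetilde O(S^2A_*D^5/\varepsilon^2)$ episodes. The main new tool is an estimate of the nonlinear robust backup from whole trajectories. The players draw a deterministic policy and replay it a heavy-tailed number of times. Because the backup extends to a homogeneous function of transition counts, the replays estimate it at all stages and states at once, at logarithmic expected cost and without knowledge of the visitation probabilities.
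\end{abstract}

\section{Introduction}
A policy that is trained in one environment is often deployed in a slightly different one. Robust Markov decision processes account for this by scoring a policy against the least favorable kernel in a set around the nominal one~\cite{iyengar,nilim}. In a robust Markov game each of several players scores a joint policy in this way, and a standard learning target is the robust coarse correlated equilibrium (CCE)~\cite{shi24}. The uncertainty sets are indexed by joint actions. If player $i$ has $A_i$ actions, a method that estimates each transition distribution separately therefore pays a factor $\prod_iA_i$, the curse of multiagency.

Wang~\cite{wang26} recently removed this factor for total-variation (TV) balls, using $\widetilde O(SA_*H^5D^4/\varepsilon^4)$ queries to a generative model. That paper asks for a rate quadratic in $1/\varepsilon$, for a lower bound that covers adaptive sampling, and for an extension to online interaction. The online problem is the one faced by agents that have no simulator. For it, the bound of Farhat et al.~\cite{farhat} contains $\prod_iA_i$, and that of Ma et al.~\cite{ma} requires very small uncertainty sets.

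The obstacle is that the worst-case expectation over a TV ball is a nonlinear function of the center of the ball. An accurate estimate needs many successors of one and the same joint action~\cite{wang26}. A simulator supplies such a batch on request. An online learner sees one successor per visit and does not know when the next visit will come. If it holds an action fixed until the batch is full, the continuation values become outdated while other states are being explored, and the held action changes which later states are reached. If it instead devotes separate episodes to each stage, it loses a factor of the horizon.

\textbf{Main result.}
We show that neither loss is necessary. Let $A_*=\max_iA_i$ and $D=\min\{H,1/\min_i\rho_i\}$. Under a fail-state assumption,
\[
\widetilde O\!\left(\frac{SA_*D^4}{\varepsilon^2}\right)
\]
episodes suffice to learn an $\varepsilon$-robust CCE (Theorem~\ref{thm:upper}). The bound holds for all radii and all $\varepsilon\le1$. It has no additional burn-in term and is polylogarithmic in the number of players. It is optimal up to logarithms, already for two players, when the state and action sets are polynomially large in $D$ (Theorem~\ref{thm:lower}). As in V-learning~\cite{jin}, the output policy depends on the history. Theorem~\ref{thm:markov} gives a Markov policy at the cost of a further factor $SD$. Table~\ref{tab} compares these bounds with earlier ones.

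\begin{table}[t]
\centering\small
\caption{Cost of learning an $\varepsilon$-robust CCE for $(s,a)$-rectangular TV balls, up to logarithms. The first row counts simulator queries and the others count episodes. The online results for positive radii assume fail states.}\label{tab}
\smallskip
\begin{tabular}{@{}lllll@{}}
\toprule
Reference & Access & Radii & Output & Bound\\
\midrule
Wang~\cite{wang26} & simulator & any & Markov & $SA_*H^5D^4/\varepsilon^4$\\
Farhat et al.~\cite{farhat} & online & any & Markov & $SH^2D\prod_iA_i/\varepsilon^2$\\
Jin et al.~\cite{jin} & online & zero & general & $SA_*H^5/\varepsilon^2$\\
Wang et al.~\cite{avlpr}, Cui et al.~\cite{cui} & online & zero & Markov & $S^2A_*H^6/\varepsilon^2$\\
\midrule
Theorem~\ref{thm:upper} & online & any & general & $SA_*D^4/\varepsilon^2$\\
Theorem~\ref{thm:lower} (lower bound) & online & equal & general & $SA_*D^4/\varepsilon^2$\\
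Theorem~\ref{thm:markov} & online & any & Markov & $S^2A_*D^5/\varepsilon^2$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Overview of the approach.}
We do not try to collect a batch at any prescribed state. In each round the players draw one deterministic joint policy and play it for $2^L$ episodes, where $L=\ell$ with probability $2^{-\ell}$. The robust backup extends to a positively homogeneous function of unnormalized transition counts. A multilevel difference of this function estimates the backup \emph{multiplied by the probability of reaching the state}. This is the weight that the state would receive in a single episode, so the unknown probability never has to be estimated. The estimates drive variance-adaptive bandit learners in the framework of V-learning.

\subsection{Related work}
\textbf{Online robust learning.}
Lu et al.~\cite{lu} showed that a single agent cannot learn efficiently online under TV uncertainty without an extra assumption. They obtained $\widetilde O(SAH^2D/\varepsilon^2)$ episodes when the minimal value vanishes, as it does in the presence of a fail state~\cite{panaganti}. Besides~\cite{farhat,ma}, online robust games are studied with function approximation in~\cite{ghosh,zhou}. The curse of multiagency has also been avoided for contamination sets~\cite{jiao} and for policy-induced sets~\cite{shibreak,gai}. In those models the backup is either affine or applied after averaging over the opponents.

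\textbf{Nominal Markov games.}
Our output policy is the certified policy of~\cite{bai,jin}, with the epoch schedule of~\cite{zhang,mao}. Jin et al.~\cite{jin} record the lower bound $\Omega(SA_*H^3/\varepsilon^2)$ and suggest that a refined regret bound could save one factor $H$ in their upper bound. Li et al.~\cite{li} use variance-dependent regret bounds with a generative model. Our Markov variant uses policy covers as in~\cite{avlpr,cui}.

\textbf{Techniques.}
Randomized multilevel differences appear in~\cite{blanchet}, and have been applied to robust objectives in~\cite{levy,wangsi}, where one can sample the distribution of interest directly. What we add is the replay of an entire policy and the use of unnormalized counts. The bandit learner is log-barrier mirror descent~\cite{wei}, with a negative-regret device for high-probability bounds in the style of~\cite{lee,zimmert}. The lower bound borrows the cheat-sheet idea from query complexity~\cite{abk,akk} and the direct product argument for decision forests~\cite{nrs}.

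\section{Problem formulation}
\textbf{Notation.}
For a nonnegative measure $\mu$ and a vector $u$ on a finite set, $|\mu|$ is the total mass, $\mu u=\sum_s\mu(s)u(s)$, and $\mu\{u>y\}$ is the mass of the set where $u>y$. We write $x_+=\max\{x,0\}$ and $[n]=\{1,\dots,n\}$. The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants, and $\widetilde O(\cdot)$ also hides powers of $\log(2mSA_*D/(\varepsilon\delta))$.

\subsection{Robust Markov games with online interaction}
There are $m$ players, $H$ stages, and a set $\cS$ of $S$ states. Player $i$ has an action set $\cA_i$ of size $A_i$ and known rewards $r_{i,h}(s,a)\in[0,1]$, where $a$ is the joint action. The nominal rows $P_h(\cdot\mid s,a)$ are unknown. The learner plays episodes under $P$, each starting from a fixed state $s_1$.

Player $i$ has a radius $\rho_i\in[0,1]$. Put $D_i=\min\{H,1/\rho_i\}$, with $1/0=\infty$, and $D=\max_iD_i$. The robust backup is
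\[
\rob_\rho(p,u)=\min\bigl\{qu:\ q\in\Delta(\cS),\ \tfrac12\|q-p\|_1\le\rho\bigr\}.
\]
The minimizer may place mass on states that the nominal kernel never reaches, so some assumption is unavoidable~\cite{lu}. We use the customary one.

\begin{assumption}[Fail states]\label{ass}
For each player with $\rho_i>0$ there is a state that is absorbing under $P$ and in which that player's reward is zero. The learner need not know or be able to reach this state.
\end{assumption}

\subsection{Policies, robust values, and the learning goal}
A \emph{joint policy} $\pi$ maps each history $\tau=(s_1,\xi_1,a_1,\dots,s_h)$ to a distribution over pairs $(\xi_h,a_h)$. Here $a_h$ is the recommended joint action, and $\xi_h$ is a signal from a finite set that serves as the memory of the correlation device. The signal becomes public once the actions have been taken. Thus a deviating player chooses its action knowing $\tau$ only. Nature then chooses a row from the ball knowing the whole history, as in the dynamic model of~\cite{iyengar}.

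Writing $s=s_h$, $p_a=P_h(\cdot\mid s,a)$, and $a^b=(b,a_{-i})$, we define the values of obeying and of deviating by
\begin{align}
V_{i,h}(\tau)&=\E_{(\xi,a)\sim\pi(\tau)}\bigl[r_{i,h}(s,a)+\rob_{\rho_i}\bigl(p_a,V_{i,h+1}(\tau,\xi,a,\cdot)\bigr)\bigr],\label{eq:obey}\\
V^\dagger_{i,h}(\tau)&=\max_{b\in\cA_i}\E_{(\xi,a)\sim\pi(\tau)}\bigl[r_{i,h}(s,a^b)+\rob_{\rho_i}\bigl(p_{a^b},V^\dagger_{i,h+1}(\tau,\xi,a^b,\cdot)\bigr)\bigr],\label{eq:dev}
\end{align}
with both equal to zero at stage $H+1$. For a Markov policy these are the robust Bellman equations of~\cite[Lemma~2.1]{wang26}, and the values are the same if nature must fix its kernel in advance.

\begin{definition}
A joint policy is an \emph{$\varepsilon$-robust CCE} if $V^\dagger_{i,1}(s_1)-V_{i,1}(s_1)\le\varepsilon$ for every $i$.
\end{definition}

For a vector $u\ge0$, a measure $\mu$, and a probability vector $p$, define
\begin{equation}\label{eq:pen}
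\begin{aligned}
\Pi_\rho(\mu,u)&=\int_0^\infty\min\bigl\{\mu\{u>y\},\,\rho|\mu|\bigr\}\,dy,\\
\cG_\rho(p,u)&=pu-\Pi_\rho(p,u)=\int_0^\infty\bigl(p\{u>y\}-\rho\bigr)_+\,dy .
\end{aligned}
\end{equation}
We call $\Pi_\rho$ the \emph{penalty}. It is positively homogeneous and superadditive in $\mu$. The next lemma is proved in Appendix~\ref{app:est}.

\begin{lemma}[The backup under fail states]\label{lem:basic}
Let $u,v\ge0$ and $c\ge0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\Pi_\rho(p,u)$ and $\cG_\rho(p,u)$ are nondecreasing in $u$. Adding $c$ to all entries of $u$ increases them by $\rho c$ and $(1-\rho)c$, respectively.
\item $\cG_\rho(p,u)-\cG_\rho(p,v)\le p(u-v)_+$.
\item Under Assumption~\ref{ass}, one may replace $\rob$ by $\cG$ in \eqref{eq:obey} and \eqref{eq:dev}. Both values lie in $[0,D_{i,h}]$, where $D_{i,h}=\sum_{j=0}^{H-h}(1-\rho_i)^j\le D_i$.
\item Under Assumption~\ref{ass}, let $0<\varepsilon\le1$ and $\Hb=\min\{H,\lceil D\log(4D/\varepsilon)\rceil\}$. Deleting the stages after $\Hb$ lowers each value at stage $1$ by an amount in $[0,\varepsilon/4]$.
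\end{enumerate}
\end{lemma}

\section{Algorithm and main results}
By Lemma~\ref{lem:basic}(d), it suffices to find an $\varepsilon/2$-robust CCE of the game with $\Hb$ stages. Note that $\Hb\ge D$. The parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
\Lambda=C_3\log\frac{2mSA_*D}{\varepsilon\delta},\qquad
\theta=\frac{c_0\,\varepsilon}{\Lambda D\Hb},\qquad
B=\frac{A_*\Lambda^2}{\theta},\\
K=\Bigl\lceil \frac{C_2\,S\Hb^2\Lambda B}{\varepsilon}\Bigr\rceil,\qquad
\Lb=\lceil\log_2K\rceil .
\end{gathered}
\end{equation}
The absolute constants are fixed in the following order. First $C_1$, which appears in \eqref{eq:update}, is given by Theorem~\ref{thm:local}. Then $c_0$ is taken small and $C_2$ large. Finally $C_3$ is taken so large that $e^{\Lambda}\ge100\,mS\Hb A_*K^3/\delta$, which also gives $\Lb\le\Lambda$.

\subsection{Estimating the backup by replay}\label{sec:replay}
The algorithm runs for $K$ rounds. At the start of round $k$, player $i$ holds a mixed strategy $x^k_{i,h}(s)$ and a value $U^k_{i,h}(s)\in[0,D_i]$ for every pair $(h,s)$. Each player draws one action for every pair, all independently. The draws form a deterministic Markov policy $\omega$. The players also share an independent random number $L$ with
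\[
\Prob(L=\ell)=2^{-\ell}\quad(1\le\ell\le\Lb),\qquad \Prob(L=0)=2^{-\Lb},
\]
and play $\omega$ for $2^L$ episodes. The first of these is the \emph{lead episode}, with states $s^k_1,s^k_2,\dots$. We say that the round \emph{visits} $(h,s)$ if $s^k_h=s$.

Fix $(i,h,s)$, and write $u=U^k_{i,h+1}$ and $\Pi=\Pi_{\rho_i}$. Let $N(s')$ be the number of episodes of the round that move from $s$ at stage $h$ to $s'$. Define $N^{\rm lead}$, $N'$, and $N''$ in the same way from the lead episode, the first half of the episodes, and the second half. The estimate of the penalty is
\begin{equation}\label{eq:Z}
Z_k=\min\Bigl\{\frac1\theta,\ \Pi(N^{\rm lead},u)+\ind{L\ge1}\bigl[\Pi(N,u)-\Pi(N',u)-\Pi(N'',u)\bigr]\Bigr\}\ \ge0 .
\end{equation}
It can be positive in a round that does not visit $(h,s)$. We also set
\begin{equation}\label{eq:G}
e_k=\ind{s^k_h=s},\qquad X_k=r_{i,h}(s,\omega_h(s))+u(s^k_{h+1}),\qquad G_k=e_k(X_k-v_k)-Z_k ,
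\end{equation}
where the baseline $v_k$ is specified next. The quantity $X_k$ is used only when $e_k=1$.

\subsection{Strategy and value updates}
Each pair $(h,s)$ divides the rounds into consecutive \emph{epochs}. Epoch $l$ ends as soon as it contains $n_l$ visits, where $n_1=\Hb$ and $n_{l+1}=\lfloor(1+1/\Hb)n_l\rfloor$. The baseline $v_k$ is the mean of $X$ over the earlier visits of the current epoch, or zero if there are none.

At the start of an epoch the strategy $x$ of player $i$ is reset to uniform, and $w(b)=A_i$ for all $b\in\cA_i$. After a round in which the player drew the action $I$ for this pair, it sets
\begin{equation}\label{eq:omd}
\begin{gathered}
w^+(b)=\max\Bigl\{w(b),\frac1{x(b)}\Bigr\},\qquad
g(b)=\frac{\theta G_k}{16\Lambda}\,\frac{\ind{I=b}}{x(b)}+\frac{w^+(b)-w(b)}4,\\
x^+=\operatorname*{argmax}_{y\in\Omega}\ \bigl\{\langle y,g\rangle-\cB(y,x)\bigr\}.
\end{gathered}
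\end{equation}
Here $\Omega=\{y\in\Delta(\cA_i):\min_by(b)\ge1/(A_iK)\}$ and $\cB(y,x)=\sum_b\bigl(\frac{y(b)}{x(b)}-1-\log\frac{y(b)}{x(b)}\bigr)$.

When an epoch with $n$ visits ends, let $\bar X$ and $\hat\sigma^2$ be the empirical mean and variance of $X_k$ over these visits. Let $\hat Z=\min\{1,n^{-1}\sum_kZ_k\}$, where the sum is over \emph{all} rounds of the epoch. The new value is
\begin{equation}\label{eq:update}
U=\min\bigl\{D_i,\ (\bar X-\hat Z+2\beta)_+\bigr\},\qquad
\beta=C_1\Bigl(\theta\hat\sigma^2+\theta\Lambda D+\frac Bn\Bigr).
\end{equation}

\begin{algorithm}[ht]
\caption{Robust V-learning with policy replay}\label{alg}
\begin{algorithmic}[1]
\State set $U_{i,h}\equiv D_i$ for $h\le\Hb$ and $U_{i,\Hb+1}\equiv0$; open the first epoch at every $(h,s)$
\For{$k=1,\dots,K$}
\State draw $\omega$ and $L$, and play $\omega$ for $2^L$ episodes
\State for every $(i,h,s)$, compute $G_k$ by \eqref{eq:Z}--\eqref{eq:G} and update the strategy by \eqref{eq:omd}
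\State wherever an epoch has ended, update all players' values by \eqref{eq:update} and open a new epoch
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{The output policy.}
Let $\cK^k_h(s)$ be the set of visiting rounds in the last epoch of $(h,s)$ completed before round $k$. The device starts with a uniform index $k\in[K]$. At $(h,s)$ it replaces $k$ by a uniform element of $\cK^k_h(s)$, recommends a joint action drawn from $\bigotimes_ix^k_{i,h}(s)$ for the new $k$, and uses the new $k$ as its signal. If the set is empty or $h>\Hb$, it keeps $k$ and recommends a fixed action.

\subsection{Main results}
\begin{theorem}[Online sample complexity]\label{thm:upper}
Let Assumption~\ref{ass} hold, with arbitrary radii $\rho_i\in[0,1]$, and let $0<\varepsilon\le1$ and $0<\delta<1$. With probability at least $1-\delta$, Algorithm~\ref{alg} returns an $\varepsilon$-robust CCE, and the number of episodes it plays is
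\[
O(K\Lambda)=\widetilde O\bigl(SA_*D^4/\varepsilon^2\bigr).
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Consider two players with a common radius $\rho$, and suppose that
\[
A_1\ge A_2\ge D^{10},\qquad S\ge D^{14},\qquad D\ge C\log(2S),\qquad 0<\varepsilon\le1 .
\]
For every learner that plays at most $c\,SA_*D^4/(\varepsilon^2\log^4S)$ episodes, there is a game satisfying Assumption~\ref{ass} on which it returns an $\varepsilon$-robust CCE with probability less than $3/4$.
\end{theorem}

\begin{theorem}[Markov equilibria]\label{thm:markov}
Under the hypotheses of Theorem~\ref{thm:upper}, there is an algorithm that, with probability at least $1-\delta$, returns a Markov $\varepsilon$-robust CCE after $\widetilde O(S^2A_*D^5/\varepsilon^2)$ episodes.
\end{theorem}

\begin{remark}[Scope of the lower bound]
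In the hard games, each player has one kernel that is worst for all policies, and the proof uses only Markov deviations. The bound therefore persists if nature fixes its kernel in advance or if the signals stay hidden. It extends to more players by adding players who affect nothing. Some condition on $A_2$ is necessary, because nominal zero-sum games can be learned in $\widetilde O(SA_1A_2H^3/\varepsilon^2)$ episodes for small $\varepsilon$~\cite{liu}.
\end{remark}

\begin{remark}[Decentralization]
During Algorithm~\ref{alg}, a player uses only the states, its own actions and rewards, and the shared number $L$. Nothing indexed by joint actions is stored.
\end{remark}

\section{Proof overview}
\textbf{Step 1: replay estimates the penalty with the right weight.}
Given $\omega$, let $d$ be the probability of reaching $(h,s)$ and $p$ the row played there. The counts from $M$ episodes have mean $Mdp$, and homogeneity gives $\Pi(Mdp,u)=Md\,\Pi(p,u)$. The probabilities $2^{-\ell}$ cancel the factor $M$, so the differences in \eqref{eq:Z} telescope in expectation. Hence $Z_k$ has mean close to $d\,\Pi(p,u)$. Its second moment is $\widetilde O(dD)$, rather than $dD^2$, because nature moves only mass $\rho_i$ (Appendix~\ref{app:est}). Moreover, $d$ depends only on earlier stages, so it is independent of the joint action drawn for $(h,s)$.

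\textbf{Step 2: each epoch certifies its value.}
Up to the bonus $\beta$, the quantity $\bar X-\hat Z$ is at most the payoff of obeying. Up to $\beta$ and a variance term, it is at least the payoff of each fixed action (Appendix~\ref{app:local}).

\textbf{Step 3: the errors add up along the lead episodes.}
A slightly concave transformation of the values absorbs the variances of the deviations, and a quadratic potential absorbs those of the actual play. By Lemma~\ref{lem:basic}(b), the remaining gap propagates through the nominal kernel. It can therefore be summed over the lead episodes (Appendix~\ref{app:global}).

\textbf{Step 4: the stages cannot be learned in parallel.}
For the lower bound we hide $J\approx D/\log S$ bit strings in the transitions. Reading one takes about $SA_*D^3/\varepsilon^2$ samples \emph{from a single stage}, and requires the previous string. An episode supplies one sample per stage, and every equilibrium reveals a bit of the last string (Appendix~\ref{app:lower}).

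\section{Conclusion}
Under fail states, robust equilibria for TV balls can be learned from ordinary episodes at the rate $SA_*D^4/\varepsilon^2$, and in large games no learner does better. The nonlinearity of the backup costs only logarithmic factors.

\textbf{Limitations and future work.}
The exponents $10$ and $14$ in Theorem~\ref{thm:lower} are not optimized, and we do not determine the rate for smaller games. Our lower bound does not match Theorem~\ref{thm:markov}. Theorem~\ref{thm:upper} concerns a nature that observes the history, including the signals. When nature must commit to a kernel in advance, our guarantee is Theorem~\ref{thm:markov}. Replay can be defined for any rectangular uncertainty set, but Lemma~\ref{lem:basic}(b) fails for Kullback--Leibler and $\chi^2$ balls.

\appendix
\section*{Organization of the appendix}
Appendices~\ref{app:est}--\ref{app:global} prove the two upper bounds. Appendix~\ref{app:lower} proves the lower bound. It relies only on Lemma~\ref{lem:basic} and has its own notation.

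\section{The robust backup and its replay estimate}\label{app:est}
\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) Both integrands in \eqref{eq:pen} increase with the tail probability. Adding $c$ shifts the tails and inserts an interval of length $c$ on which the tail equals one.

(b) The two integrands differ by at most $p\{v\le y<u\}$, whose integral is $p(u-v)_+$.

(c) The tail formula \cite[Lemma~A.1]{wang26} states that $\rob_\rho(p,u)=\min u+\cG_\rho(p,u-\min u)$. So $\rob_\rho=\cG_\rho$ if $\min u=0$ or $\rho=0$. By backward induction, both values are nonnegative and vanish at the player's fail state. The upper bound then follows from (a).

(d) If $\Hb<H$, then $D<H$ and every $\rho_i\ge1/D$. By (a) and (c), the change is nonnegative and at most $(1-\rho_i)^{\Hb}D\le De^{-\Hb/D}\le\varepsilon/4$.
\end{proof}

\begin{proposition}[Replay estimate]\label{prop:est}
Fix $(i,h,s)$, a deterministic Markov policy $\omega$, and $u\in[0,D_i]^{\cS}$. Let $d$ be the probability that $\omega$ reaches $(h,s)$, let $p=P_h(\cdot\mid s,\omega_h(s))$, and put $\nu=6\Lb D$. The estimate $Z$ in \eqref{eq:Z} satisfies
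\[
\E Z^2\le\nu d,\qquad 0\le d\,\Pi_{\rho_i}(p,u)-\E Z\le\theta\nu d+\frac1{\theta K}.
\]
\end{proposition}

\begin{proof}
Write $\rho=\rho_i$ and $\Pi(\mu)=\Pi_\rho(\mu,u)$.

\emph{Linearization.} For a threshold $y\in[0,D_i]$, let $S_y(\mu)=\mu\{u>y\}-\rho|\mu|$. The integrand of $\Pi(\mu)$ can be written in two ways:
\[
\mu\{u>y\}-\bigl(S_y(\mu)\bigr)_+=\rho|\mu|-\bigl(-S_y(\mu)\bigr)_+ .
\]
Use the first form if $p\{u>y\}\le\rho$ and the second otherwise, and call the subtracted term $W_y(\mu)$. Integration gives $\Pi(\mu)=F(\mu)-W(\mu)$, where $F$ is linear, $F(p)=\Pi(p)$, and $W=\int_0^{D_i}W_y\,dy\ge0$.

Let $N_M$ be the counts from $M$ episodes, so that $\E N_M=Mdp$. Given $|N_M|$, the variable $N_M\{u>y\}$ is binomial with success probability $p\{u>y\}$. In both cases above, moving this probability to $\rho$ stochastically increases $W_y$. Hence $\E W_y(N_M)^2\le\rho\,\E|N_M|=\rho Md$. Minkowski's inequality and $\rho D_i\le1$ give
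\begin{equation}\label{eq:W}
\E W(N_M)^2\le D_i^2\rho Md\le DMd .
\end{equation}

\emph{Moments before clipping.} Let $\tilde Z$ be the second argument of the minimum in \eqref{eq:Z}, and let $f(M)=\E\Pi(N_M)/M$. Given $L=\ell\ge1$, the bracket in \eqref{eq:Z} has mean $2^\ell(f(2^\ell)-f(2^{\ell-1}))$. The lead term has mean $f(1)$. Therefore $\E\tilde Z=f(2^{\Lb})$. Since $f(M)=d\,\Pi(p)-\E W(N_M)/M$ and $2^{\Lb}\ge K$,
\[
0\le d\,\Pi(p)-\E\tilde Z\le\sqrt{Dd/K}\le\frac{\theta Dd}4+\frac1{\theta K}.
\]
The bracket is nonnegative and equals $W(N')+W(N'')-W(N)$. By \eqref{eq:W}, its second moment given $L=\ell$ is at most $2^{\ell+1}Dd$. The lead term is at most $\rho D_i\le1$ and is nonzero with probability at most $d$. Thus $\E\tilde Z^2\le2d+4\Lb Dd\le\nu d$.

\emph{Clipping.} It remains to note that $0\le\tilde Z-Z=(\tilde Z-1/\theta)_+\le\theta\tilde Z^2/4$.
\end{proof}

\section{The local game: analysis of one epoch}\label{app:local}
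\subsection{Setting and statement}
Fix $(i,h,s)$ and suppress these indices. Let $\cF_k$ contain all draws and observations of the first $k$ rounds, and let $\E_k=\E[\,\cdot\mid\cF_{k-1}]$. We use only the following properties of the at most $K$ rounds.
\begin{itemize}
\item The continuation vector $u_k\in[0,D_i]^{\cS}$, the strategies $x_{j,k}$ of all players at $(h,s)$, and the decision to open an epoch at round $k$ are $\cF_{k-1}$-measurable.
\item Given $\cF_{k-1}$, the joint action $\omega_h(s)$ has law $\bigotimes_jx_{j,k}$ and is independent of the entries of $\omega$ at earlier stages.
\end{itemize}
Let $\E_{k,\circ}$ denote expectation over a fresh joint action $a\sim\bigotimes_jx_{j,k}$ and a fresh successor $s'\sim p_a$. Let $\E_{k,b}$ be the same with $a_i$ fixed to $b$. Inside these expectations we write
\[
X=r(a)+u_k(s')\in[0,2D],\qquad \Pi=\Pi_{\rho_i}(p_a,u_k)\in[0,1].
\]
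For an epoch with $n\ge1$ visits, $\avg$ denotes the average over its visiting rounds $k$. We abbreviate $s'_k=s^k_{h+1}$.

\begin{theorem}[Local certificate]\label{thm:local}
There is an absolute constant $C_1\ge1$ such that the following holds whenever $\theta\le1/(4\Lambda D)$ and $1\le\Lb\le\Lambda$. Let $f_k\in[0,2D]^{\cS}$ be $\cF_{k-1}$-measurable. With probability at least $1-10A_*K^2e^{-\Lambda}$, every epoch with $n\ge1$ visits satisfies:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\avg\E_{k,b}[X-\Pi]\le\bar X-\hat Z+\beta+C_1\theta\avg\E_{k,b}(X-\bar X)^2$ for all $b\in\cA_i$;
\item $\bar X-\hat Z\le\avg\E_{k,\circ}[X-\Pi]+\beta$;
\item each of $\avg f_k(s'_k)$ and $\avg\E_{k,\circ}f_k(s')$ is at most $1+1/\Hb$ times the other, plus $10D\Hb\Lambda/n$.
\end{enumerate}
\end{theorem}

We use a standard form of Freedman's inequality. If $\xi_k$ is adapted, $t>0$, and $t|\xi_k|\le1$, then with probability at least $1-e^{-\Lambda}$ all partial sums obey
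\begin{equation}\label{eq:free}
\sum\xi_k\le\sum\E_k\xi_k+t\sum\E_k\xi_k^2+\Lambda/t .
\end{equation}
This follows from $e^x\le1+x+x^2$ for $x\le1$ and Ville's inequality. For $0\le\xi_k\le R$, applying it to $\pm\xi_k$ with $t=1/(2R)$ gives
\begin{equation}\label{eq:mult}
\sum\xi_k\le2\sum\E_k\xi_k+4R\Lambda,\qquad \sum\E_k\xi_k\le2\sum\xi_k+4R\Lambda ,
\end{equation}
each with probability at least $1-e^{-\Lambda}$.

\subsection{A second-order bandit bound}
\begin{lemma}\label{lem:bandit}
Run \eqref{eq:omd} from its initial state with $A$ actions. Suppose that $I_k\sim x_k$ given $\cF_{k-1}$, that $(I_k,G_k)$ is adapted, and that $|G_k|\le2/\theta$. With probability at least $1-A(\Lb+1)e^{-\Lambda}$, for all $T\le K$ and all $b$,
\[
\sum_{k\le T}\E_k\bigl[G_k-\theta G_k^2\mid I_k=b\bigr]\le\sum_{k\le T}\bigl(G_k+\theta G_k^2\bigr)+\frac{48A\Lambda^2}{\theta}.
\]
\end{lemma}

\begin{proof}
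Put $Y_k=\theta G_k/(16\Lambda)$, so that $|Y_k|\le1/(8\Lambda)$. Let $w_k(b)=\max_{j\le k}1/x_j(b)\in[A,AK]$ and $w_0(b)=A$. Then
\[
x_k(b)g_k(b)=Y_k\ind{I_k=b}+\gamma_k(b),\qquad \gamma_k(b)=\frac14\Bigl(1-\frac{w_{k-1}(b)}{w_k(b)}\Bigr)\in\Bigl[0,\frac14\Bigr],
\]
and $\sum_{k,b}\gamma_k(b)\le\frac A4\log K$.

\emph{Pathwise bound.} The optimality of $x_{k+1}$ gives, for $y\in\Omega$,
\[
\langle y-x_k,g_k\rangle\le\cB(y,x_k)-\cB(y,x_{k+1})+\langle x_{k+1}-x_k,g_k\rangle-\cB(x_{k+1},x_k).
\]
For $\xi\le1/2$ we have $\sup_{z>0}\{(z-1)\xi-(z-1-\log z)\}=-\xi-\log(1-\xi)\le\xi^2$. So the last two terms are together at most $\sum_b(x_k(b)g_k(b))^2\le2Y_k^2+\frac12\sum_b\gamma_k(b)$. Since $\cB(y,x_1)\le A\log K$, summing gives
\begin{equation}\label{eq:path}
\sum_{k\le T}\langle y,g_k\rangle\le\sum_{k\le T}(Y_k+2Y_k^2)+2A\log K .
\end{equation}

\emph{Concentration.} For each $b$ and each $W\in\{A,2A,\dots,2^{\Lb}A\}$, apply \eqref{eq:free} with $t=8\Lambda/W$ to
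\[
\xi_k=-Y_k\,\ind{I_k=b}\,\ind{w_k(b)\le W}/x_k(b).
\]
Then choose the $W$ with $w_T(b)\le W<2w_T(b)$. This yields
\[
F(b):=\sum_{k\le T}\E_k[Y_k-8\Lambda Y_k^2\mid I_k=b]\le\sum_{k\le T}\frac{Y_k\ind{I_k=b}}{x_k(b)}+\frac{w_T(b)}4=\sum_{k\le T}g_k(b)+\frac A4 .
\]
Let $y\in\Omega$ be the mixture of the point mass at $b$ and the uniform law, with weight $1/K$ on the latter. As $|F|\le K/4$, we have $F(b)\le\langle y,F\rangle+1/2$. By \eqref{eq:path}, $F(b)\le\sum(Y_k+2Y_k^2)+3A\Lambda$. Multiplying by $16\Lambda/\theta$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}
We apply each concentration bound from each of the $K$ possible first rounds of an epoch. The total failure probability is at most $K(A_*(\Lb+3)+6)e^{-\Lambda}\le10A_*K^2e^{-\Lambda}$. All sums below are over the rounds of one epoch.

\emph{Step 1. Conditional moments.} Let $d_k=\E_ke_k$. For $b\in\cA_i$ and $c\in\cA_i\cup\{\circ\}$, put
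\[
m_k(b)=\E_{k,b}[X-v_k-\Pi],\qquad q_k(c)=\E_{k,c}(X-v_k)^2+\nu,\qquad Q(c)=\sum d_kq_k(c).
\]
The condition on $\theta$ gives $|m_k(b)|\le1/\theta$, $q_k(c)\le4D^2+\nu\le1/\theta^2$, and $|G_k|\le2/\theta$. Also $m_k(b)^2\le2q_k(b)$.

The probability that $\omega$ reaches $(h,s)$ is a function of the entries of $\omega$ at earlier stages. Given $\cF_{k-1}$, it has mean $d_k$ and is independent of $\omega_h(s)$. We apply Proposition~\ref{prop:est} given $\omega$ and then average, which gives
\begin{equation}\label{eq:mom}
\E_k[G_k\mid I_k=b]\ge d_km_k(b),\qquad \E_k[G_k^2\mid I_k=b]\le2d_kq_k(b),\qquad \E_kG_k^2\le2d_kq_k(\circ).
\end{equation}

\emph{Step 2. The variance terms.} By \eqref{eq:mult},
\[
Q(b)\le2\sum e_kq_k(b)+\frac{4\Lambda}{\theta^2},\qquad
Q(\circ)\le2\sum e_k\bigl((X_k-v_k)^2+\nu\bigr)+\frac{4\Lambda}{\theta^2}.
\]
Hardy's inequality states that $\sum_j(j^{-1}\sum_{l\le j}y_l)^2\le4\sum_jy_j^2$. Applied to the centered observations $X_k-\bar X$, it gives $\sum e_k(v_k-\bar X)^2\le4D^2+4n\hat\sigma^2$, where $4D^2$ accounts for the first visit. With $\beta_0=\theta\hat\sigma^2+\theta\Lambda D+B/n$, we obtain
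\begin{equation}\label{eq:Q}
\theta Q(\circ)\lesssim n\beta_0,\qquad \theta Q(b)\lesssim n\beta_0+n\theta\avg\E_{k,b}(X-\bar X)^2 .
\end{equation}

\emph{Step 3. Deviations.} By \eqref{eq:free} and \eqref{eq:mult},
\[
\sum e_km_k(b)\le\sum d_km_k(b)+2\theta Q(b)+\frac\Lambda\theta,\qquad \sum G_k^2\le4Q(\circ)+\frac{16\Lambda}{\theta^2}.
\]
Together with Lemma~\ref{lem:bandit} and \eqref{eq:mom}, these give
\[
\sum e_km_k(b)-\sum G_k\lesssim\theta Q(b)+\theta Q(\circ)+B .
\]
The baselines cancel on the left, which equals $n(\avg\E_{k,b}[X-\Pi]-\bar X)+\sum Z_k$. Since $\sum Z_k\ge n\hat Z$, part (i) follows from \eqref{eq:Q} for a large enough $C_1$.

\emph{Step 4. Obedience.} The variable $e_k(X_k-\E_{k,\circ}X)$ has conditional mean zero and conditional second moment at most $d_kq_k(\circ)$. By Proposition~\ref{prop:est}, the variable $e_k\E_{k,\circ}\Pi-Z_k$ has conditional mean at most $\theta\nu d_k+1/(\theta K)$ and conditional second moment at most $2d_kq_k(\circ)$. Applying \eqref{eq:free} with $t=\theta$ and then \eqref{eq:Q} gives
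\[
\bar X\le\avg\E_{k,\circ}X+O(\beta_0),\qquad \avg\E_{k,\circ}\Pi\le\frac1n\sum Z_k+O(\beta_0).
\]
As $\Pi\le1$, the second bound remains true with $\hat Z$ in place of $n^{-1}\sum Z_k$. This proves (ii).

\emph{Step 5. Part (iii).} Let $\bar f_k=\E_{k,\circ}f_k(s')$. Both $e_k(\bar f_k-(1+1/\Hb)f_k(s'_k))$ and $e_k(f_k(s'_k)-(1+1/\Hb)\bar f_k)$ have conditional mean $-d_k\bar f_k/\Hb$ and conditional second moment at most $10Dd_k\bar f_k$. Apply \eqref{eq:free} with $t=1/(10D\Hb)$. \qed

\section{Proofs of the upper bounds}\label{app:global}
\subsection{Propagation of the local errors}
Put $\kappa=C_1\theta$, with $c_0$ so small that $16\kappa\Lambda D\le1$. Define
\[
\phi(x)=x-\kappa x^2,\qquad \Phi(U,V)=(U-V)_++4\kappa U^2 ,
\]
applied entrywise to vectors. On $[0,2D]$ we have $\frac12\le1-4\kappa D\le\phi'\le1$. For $U,V\in[0,D]$ we have $0\le\Phi\le2D$. We write $\cG=\cG_{\rho_i}$.

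\begin{lemma}[One-step bounds]\label{lem:step}
Let $V'_k\in[0,D_i]^{\cS}$ be $\cF_{k-1}$-measurable, and work on the event of Theorem~\ref{thm:local} for $f_k=(u_k-V'_k)_+$. Let $U$ be the value \eqref{eq:update} of an epoch with $n\ge1$ visits.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $U<D_i$, then $\avg\E_{k,b}[r(a)+\cG(p_a,\phi(u_k))]\le\phi(U)+8\kappa D$ for all $b$.
\item With $V=\avg\E_{k,\circ}[r(a)+\cG(p_a,V'_k)]$,
\[
\Phi(U,V)\le\Bigl(1+\frac1\Hb\Bigr)\avg\Phi\bigl(u_k(s'_k),V'_k(s'_k)\bigr)+O\Bigl(\theta\Lambda D+\frac Bn\Bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $r+\phi(u)\le\phi(r+u)+3\kappa D$ for $r\in[0,1]$ and $u\in[0,D]$. Since $u_k\le\phi(u_k)+\kappa D_i^2$, Lemma~\ref{lem:basic}(a) gives $\Pi_{\rho_i}(p_a,\phi(u_k))\ge\Pi_{\rho_i}(p_a,u_k)-\kappa D$. So the left side in (a) is at most $\avg\E_{k,b}[\phi(X)-\Pi]+4\kappa D$. With $\alpha=\phi'(\bar X)$,
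\[
\avg\E_{k,b}\phi(X)=\phi(\bar X)+\alpha\avg\E_{k,b}(X-\bar X)-\kappa\avg\E_{k,b}(X-\bar X)^2 .
\]
We bound the middle term by Theorem~\ref{thm:local}(i). As $0\le\alpha\le1$, the last term absorbs the resulting variance term, and
\[
\avg\E_{k,b}[\phi(X)-\Pi]\le\phi(\bar X)+\beta-\alpha\hat Z\le\phi(\bar X)+\beta-\hat Z+4\kappa D .
\]
Finally, $U<D_i$ implies $U-\bar X\ge2\beta-\hat Z$. Since $\frac12\le\phi'\le1$, this gives $\phi(U)-\phi(\bar X)\ge\beta-\hat Z$.

(b) By Theorem~\ref{thm:local}(ii), $U\le\avg\E_{k,\circ}[r(a)+\cG(p_a,u_k)]+3\beta$. Lemma~\ref{lem:basic}(b) and Theorem~\ref{thm:local}(iii) then give
\[
(U-V)_+\le3\beta+\Bigl(1+\frac1\Hb\Bigr)\avg f_k(s'_k)+\frac{10D\Hb\Lambda}n .
\]
Next, $0\le U\le\min\{D,\bar X+2\beta\}$ implies
\[
U^2\le\bar X^2+4D\beta=\avg X_k^2-\hat\sigma^2+4D\beta\le\avg u_k(s'_k)^2+3D-\hat\sigma^2+4D\beta .
\]
Add $4\kappa$ times this inequality to the previous one. The coefficient of $\beta$ is at most $4$, and $4\beta-4\kappa\hat\sigma^2=4C_1(\theta\Lambda D+B/n)$. The claim follows because $D\Hb\Lambda\le B$.
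\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Fix a player. In the game with $\Hb$ stages, the values \eqref{eq:obey}--\eqref{eq:dev} of the output policy depend on the history only through the current state $s$ and the current index $k$. Denote them by $V^k_h(s)$ and $V^{\dagger,k}_h(s)$. They are determined by the rounds before $k$. We may therefore apply Lemma~\ref{lem:step} at $(h,s)$ with $u_k=U^k_{h+1}$ and $V'_k=V^k_{h+1}$. By the choice of $\Lambda$, its conclusions hold for all $(i,h,s)$ with probability at least $1-\delta/2$.

\emph{Step 1. Deviations.} We claim that for all $k$ and $h$,
\begin{equation}\label{eq:opt}
V^{\dagger,k}_h\le\phi(U^k_h)+\kappa D^2+8\kappa D(\Hb+1-h).
\end{equation}
This is clear for $h=\Hb+1$. It holds wherever $U^k_h(s)=D_i$, because $V^{\dagger,k}_h\le D_i\le\phi(D_i)+\kappa D^2$. Otherwise an epoch has been completed at $(h,s)$, and
\[
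V^{\dagger,k}_h(s)=\max_b\frac1{|\cK^k_h(s)|}\sum_{j\in\cK^k_h(s)}\E_{j,b}\bigl[r(a)+\cG(p_a,V^{\dagger,j}_{h+1})\bigr].
\]
The induction step now follows from Lemmas~\ref{lem:basic}(a) and~\ref{lem:step}(a). In particular, $V^{\dagger,k}_1\le U^k_1+9\kappa D\Hb$.

\emph{Step 2. Summation over the lead episodes.} Let $\Sigma_h=\sum_{k\le K}\Phi(U^k_h(s^k_h),V^k_h(s^k_h))$, so that $\Sigma_{\Hb+1}=0$. The visits in the first epoch of a pair contribute at most $2D\Hb$. Each visit in epoch $l+1$ is bounded by Lemma~\ref{lem:step}(b) for epoch $l$, and there are at most $(1+1/\Hb)n_l$ such visits. A pair has $O(\Hb\Lambda)$ epochs, because $n_{l+1}\ge(1+1/(2\Hb))n_l$. Hence
\[
\Sigma_h\le\Bigl(1+\frac1\Hb\Bigr)^2\Sigma_{h+1}+O\bigl(\theta\Lambda DK+S\Hb\Lambda B\bigr).
\]

\emph{Step 3. Conclusion.} The initial index is uniform, and a maximum of averages is at most the average of the maxima. So the player's gain from deviating is at most
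\[
\frac1K\sum_k\bigl(V^{\dagger,k}_1-V^k_1\bigr)(s_1)\le9\kappa D\Hb+\frac{\Sigma_1}K\lesssim\theta\Lambda D\Hb+\frac{S\Hb^2\Lambda B}K\le\Bigl(c_0+\frac1{C_2}\Bigr)\varepsilon .
\]
The gain is thus at most $\varepsilon/2$ for suitable $c_0$ and $C_2$, and Lemma~\ref{lem:basic}(d) applies. A round has at most $2K$ episodes, and at most $\Lb+1$ in expectation. By \eqref{eq:mult}, the total is $O(K\Lambda)$ with probability at least $1-\delta/2$. \qed

\subsection{Proof of Theorem~\ref{thm:markov}}
\emph{Step 1. The algorithm.} In \eqref{eq:par}, replace $K$ by $n_0E$, where $n_0=\lceil C_2B/\varepsilon\rceil$ and $E=\lceil2S\Hb\Lambda\rceil$. We build Markov policies $\pi^1,\dots,\pi^E$ in turn.

To build $\pi^j$, process the stages $h=\Hb,\dots,1$. At stage $h$, open one epoch at every state and run $n_0$ rounds for each $j'<j$. In these rounds the entries of $\omega$ before stage $h$ are drawn independently from $\pi^{j'}$, those at stage $h$ come from the learners \eqref{eq:omd}, and later ones are arbitrary. The continuation vectors are the $U_{i,h+1}$ just computed. Let $n^j_h(s)$ be the number of visits to $(h,s)$. Define $U_{i,h}(s)$ by \eqref{eq:update}, and set $\pi^j_h(\cdot\mid s)=\avg\bigotimes_ix_{i,k}$. If there is no visit, take $U_{i,h}(s)=D_i$ and any action.

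Let $d^j_h(s)$ be the nominal probability that $\pi^j$ reaches $(h,s)$, and let
\[
\Psi_j=\sum_{h,s}d^j_h(s)\min\bigl\{D,B/n^j_h(s)\bigr\}.
\]
Estimate each $\Psi_j$ by an empirical mean over $n_0$ episodes of $\pi^j$, and return the policy with the smallest estimate. All events used below hold together with probability at least $1-\delta$, by the choice of $\Lambda$. As before, the number of episodes is $O(E\Hb K\Lambda)=\widetilde O(S^2A_*D^5/\varepsilon^2)$.

\emph{Step 2. The gap of $\pi^j$.} Fix a player, and let $V_h$ and $V_h^\dagger$ be its values under $\pi^j$. The proof of \eqref{eq:opt} gives $V^\dagger_1\le U_1+9\kappa D\Hb$. Let $\Phi_h=\Phi(U_h,V_h)$. We combine Lemma~\ref{lem:step}(b), Theorem~\ref{thm:local}(iii) for $f_k=\Phi_{h+1}$, and the bound $\Phi_h\le2D$ to get
\[
\Phi_h(s)\le\Bigl(1+\frac1\Hb\Bigr)^2\E_{a\sim\pi^j_h(\cdot\mid s)}\,p_a\Phi_{h+1}+O\Bigl(\theta\Lambda D+\min\Bigl\{D,\frac B{n^j_h(s)}\Bigr\}\Bigr).
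\]
Unrolling shows that every player's gain from deviating from $\pi^j$ is $O(c_0\varepsilon+\Psi_j)$.

\emph{Step 3. Some $\Psi_j$ is small.} Let $M^j_h(s)=n_0\sum_{j'<j}d^{j'}_h(s)$. By \eqref{eq:mult}, $M^j_h(s)\le2n^j_h(s)+4\Lambda$. Separating the cases $M^j_h(s)\ge8\Lambda$ and $M^j_h(s)<8\Lambda$, and using $D\le B/\Lambda$ in the second, we obtain
\[
\Psi_j\le\frac{9B}{n_0}\,\chi_j,\qquad \chi_j=\sum_{h,s}\frac{n_0d^j_h(s)}{1+M^j_h(s)} .
\]
Moreover,
\[
\prod_{j\le E}(1+\chi_j)\le\prod_{j\le E}\prod_{h,s}\frac{1+M^{j+1}_h(s)}{1+M^j_h(s)}\le(1+K)^{S\Hb}\le2^E .
\]
So some $\chi_j\le1$. By \eqref{eq:mult} with $R=D\Hb$, each of $\Psi_j$ and its estimate is at most twice the other plus $4B/n_0$. The selected policy thus has $\Psi_j\lesssim B/n_0\le\varepsilon/C_2$. Step~2 and Lemma~\ref{lem:basic}(d) finish the proof. \qed

\section{Proof of the lower bound}\label{app:lower}
We describe a zero-sum game as a circuit, hide information in a few of its payoffs, and embed it in a robust Markov game. Let $A=A_1=A_*$ and, for a large absolute constant $C'$,
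\[
J=\Bigl\lfloor\frac D{C'\log S}\Bigr\rfloor,\qquad \ell=\lceil10\log_2J\rceil,\qquad
W_{\rm g}=\Bigl\lfloor\frac S{64\ell J^2}\Bigr\rfloor,\qquad W_{\rm m}=\Bigl\lfloor\frac S{1344\ell J^4}\Bigr\rfloor .
\]
For $C$ large, the hypotheses give $J\ge48$, $W_{\rm m}\ge1$, and $2^\ell\le2J^{10}\le A_2$. We identify the actions of player~2 with \emph{columns} $b\in\{\pm1\}^\ell$. Here and at the gates below, surplus actions are exact copies of existing ones.

\subsection{Circuits}
Play starts at the output of an acyclic circuit and moves toward a source of value $0$. Player~1 maximizes the total payoff and player~2 minimizes it. The value of a node is the minimax value of the game started there. At a \emph{max} or \emph{min} gate, the corresponding player picks one of two inputs. A \emph{shift} gate has one input and pays $-1$, $0$, or $1$.

A \emph{cell} of width $W$ has an input $y_b$ for each column $b$, and consists of a binary tree of max gates over $W$ \emph{workers}. At worker $w$ the players choose $(a,b)$ simultaneously, and play moves to $y_b$. The payoff is $2$ if the triple $(w,a,b)$ is \emph{marked}, and $0$ otherwise. Each cell has at most one mark. Suppose that
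\begin{equation}\label{eq:cell}
y_{b^*}=x-1\quad\text{and}\quad y_b=x+1\ \text{ for all }b\ne b^* .
\end{equation}
Then the cell has value $x+1$ if it has a mark in column $b^*$, and value $x-1$ if it has no mark.

A bit $\sigma\in\{\pm1\}$ is \emph{available at amplitude} $z\ge0$ if two designated nodes have values $\sigma z$ and $-\sigma z$. The source makes every bit available at amplitude $0$. Suppose that a node has value $x$ and that all bits of a column $b^*$ are available at amplitude $z\ge|x|+1$. Then the nodes
\[
\Sel_b(x;b^*)=\max\Bigl\{x-1,\ \min\bigl\{x+1,\ \max_{g\le\ell}(-b_gb^*_gz)\bigr\}\Bigr\}
\]
satisfy \eqref{eq:cell}, and their wiring does not depend on $b^*$.

\subsection{The hidden data}
The circuit has blocks $t=0,\dots,3J-1$, and the hidden data come in levels $j=1,\dots,J$. All draws below are uniform and use fresh randomness. Each cell receives a random \emph{position} $(w,a)$. To mark the cell in column $b$ means to mark $(w,a,b)$.

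\textbf{Keys.} For each $(j,t)$, draw a key $\key_{j,t}\in\{\pm1\}^\ell$. The keys $\key_{0,t}$ are a fixed public column.

\textbf{Grids.} For each $(g,\varsigma)\in[\ell]\times\{\pm1\}$, block $t$ has a grid with $2J$ lines, each of $2J$ cells of width $W_{\rm g}$. Initially all lines and cells are \emph{free}. For $j=1,\dots,J$ in turn, put $\sigma_j=\varsigma\,\key_{j,t,g}$ and do the following.
\begin{enumerate}
\item Draw one free cell in every free line, and draw one free line, called \emph{special}.
\item Mark the drawn cells in column $\key_{j-1,t}$. If $\sigma_j=-1$, omit the mark in the special line.
\item If $\sigma_j=+1$, level $j$ \emph{owns} the drawn cells. If $\sigma_j=-1$, it owns the free cells of the special line.
\item The drawn cells, the special line, and all cells of that line cease to be free.
\end{enumerate}
Before step $j$ there are $2J-j+1>J$ free lines, each with that many free cells. No cell is owned twice or marked twice. A cell owned by level $j$ is marked in column $\key_{j-1,t}$ if $\sigma_j=+1$, and is never marked if $\sigma_j=-1$.

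\textbf{Records.} The record $\rec_j$ is a string of signs. It lists the keys $\key_{j,t}$ for all $t$. For every grid of every block, it also lists which cells level $j$ owns, and which cells and lines are free after step $j$. The record $\rec_J$ contains one further random bit $\zeta$. The record $\rec_0$ is public. A record has at most $84\ell J^3$ bits and depends only on the draws of its own and lower levels.

\textbf{Memory.} Level $j\ge1$ is \emph{active} in block $t$ if $2j\le t$. For each active $j$, each bit $\sigma$ of $\rec_j$, and each sign $\varsigma$, the block has a memory cell of width $W_{\rm m}$. This cell is marked in column $\key_{j,t}$ if $\varsigma\sigma=+1$, and is unmarked otherwise.

\begin{lemma}[Amplification]\label{lem:amp}
The cells can be wired, independently of the hidden data, into a layered circuit whose output is a max gate with input values $\zeta J$ and $-\zeta J$. The depth is at most $D/4$, and each layer has at most $S-2$ nodes. Each path meets at most one grid worker and one memory worker per block.
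\end{lemma}

\begin{proof}
The invariant is that, at the input of block $t$, the record of each active level $j$ is available at amplitude $z_j=t-2j$. This is automatic for a level that has just become active. Shift gates carry along the integer constants of absolute value at most $t+1$, so $\rec_0$ is available at amplitude $z_0=t$. The block raises each amplitude by one in three steps.

\emph{Step 1. Each grid cell serves its owner.} Fix a grid and a cell. For active $j$, let $u_{j,b}=\Sel_b(\sigma_jz_j;\key_{j-1,t})$, which is permitted because $z_{j-1}=z_j+2$. Let $o_j=z_j$ if $j$ owns the cell, and $o_j=-z_j$ otherwise. Both $o_j$ and $-o_j$ are available from $\rec_j$. Give the cell the inputs
\[
y_b=\max_{j\text{ active}}\ \min\Bigl\{u_{j,b},\ o_j+1,\ \min_{1\le j'<j}(-o_{j'}-1)\Bigr\}.
\]
Suppose that an active level $j^*$ owns the cell. Since $|u_{j^*,b}|\le z_{j^*}+1\le z_{j'}-1$ for $j'<j^*$, the term $j=j^*$ equals $u_{j^*,b}$. A term with $j<j^*$ is at most $-z_j+1\le-z_{j^*}-1$, and a term with $j>j^*$ is at most $-o_{j^*}-1=-z_{j^*}-1$. Thus $y_b=u_{j^*,b}$, and the cell has value $\sigma_{j^*}(z_{j^*}+1)$.

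\emph{Step 2. Recover the keys.} For active $j$, let $f_r$ and $f_{r,c}$ be the bits of $\rec_{j-1}$, at amplitude $z_{j-1}$, that are positive when line $r$ and its cell $c$ are free. Let $v_{r,c}$ be the value of that cell, and form
\[
\min_r\ \max\Bigl\{-f_r,\ \max_c\min\{f_{r,c},v_{r,c}\}\Bigr\}.
\]
If $\sigma_j=+1$, every free line contains a cell owned by $j$, so this value is at least $z_j+1$. If $\sigma_j=-1$, the special line shows that it is at most $-z_j-1$. Clipping to $[-z_j-1,z_j+1]$ gives $\sigma_j(z_j+1)$. The $2\ell$ grids together make $\key_{j,t}$ available at amplitude $z_j+1$.

\emph{Step 3. Recover the records.} Give the memory cell of $(j,\sigma,\varsigma)$ the inputs $\Sel_b(\varsigma\sigma z_j;\key_{j,t})$, using the key from Step~2. Its value is $\varsigma\sigma(z_j+1)$, which restores the invariant.

After $3J$ blocks, $\zeta$ is available at amplitude $J$. With binary trees for all maxima and minima, a block has depth $O(\log S)$. It has $8\ell J^2$ grid cells and at most $168\ell J^4$ memory cells, which together contain at most $S/2$ nodes. Its inputs and other gates number $O(\ell^2J^42^\ell)=O(\ell^2J^{14})$. For large $C'$ this is at most $S/4$, and the total depth is at most $D/4$. Inserting shifts by $0$ makes the circuit layered, with no more nodes in a layer than in a block.
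\end{proof}

\subsection{The robust Markov game}
Identify the layers with stages, with the output at stage $1$. Once play reaches the source it stays there with payoff zero, and unused states behave like the source. Add two absorbing states $s^+$ and $s^-$ with rewards $(1,0)$ and $(0,1)$. All other states have rewards $(\frac12,\frac12)$. Assumption~\ref{ass} holds, and the rewards do not depend on the hidden data.

Write $D_{(h)}=D_{1,h}=D_{2,h}$ for the bound in Lemma~\ref{lem:basic}(c). For $h\le D/4$, put
\[
\eta=\frac{3\varepsilon}J,\qquad \eta_h=\frac{\eta}{(1-4/D)^{h-1}D_{(h+1)}} .
\]
A move at stage $h$ with circuit payoff $R$ leads to $s^\pm$ with probability $2/D\pm\eta_hR$, and to the next node with probability $1-4/D$. Moves after stage $D/4$ have $R=0$. For $h\le D/4$ we have $(1-4/D)^{h-1}\ge1/4$ and $D_{(h+1)}\ge D(1-e^{-3/4})\ge D/2$. Hence $\eta_h\le8\eta/D\le1/(2D)$, and each absorbing state receives probability at least $1/D\ge\rho$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives
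\begin{equation}\label{eq:kl}
\mathrm{KL}(\text{unmarked row}\,\|\,\text{marked row})\le8D\eta_h^2\le\chi:=512\,\eta^2/D .
\end{equation}

\begin{lemma}\label{lem:decode}
Every $\varepsilon$-robust CCE of this game determines $\zeta$.
\end{lemma}

\begin{proof}
The continuation values of player~1 lie in $[0,D_{(h+1)}]$, with the maximum at $s^+$ and the minimum at $s^-$. At every circuit node, nature therefore moves mass $\rho$ from $s^+$ to $s^-$, which lowers the backup by the constant $\rho D_{(h+1)}$. The same holds for player~2 with the two states exchanged. Unrolling \eqref{eq:obey} shows that the robust values of any policy are $\mathrm{const}\pm\eta v$, where $v$ is its expected payoff in the circuit game. The same computation applies to \eqref{eq:dev}. An $\varepsilon$-robust CCE is thus a $J/3$-CCE of the circuit game.

Let $q$ be the probability that the first action of player~1 selects the input of value $+J$. A deviation of player~1 to a minimax policy gives $v\ge J-J/3$. A deviation of player~2 to a minimax policy gives $v\le(2q-1)J+J/3$. Hence $q\ge2/3$, and the more likely of the two inputs identifies $\zeta$.
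\end{proof}

\subsection{The levels must be learned one at a time}
A \emph{query} is a sample from the row of a triple $(w,a,b)$. All other rows are known. Put
\[
n_0=\Bigl\lfloor\frac{J^2W_{\rm g}A}{4000\chi}\Bigr\rfloor .
\]

\begin{lemma}[Guessing a key]\label{lem:key}
Fix $(j,t)$ and condition on the draws of the levels below $j$. Suppose that the grids of block $t$ carry only the marks of levels at most $j$. A procedure that makes at most $n_0$ queries to these grids, and has no other information about their level-$j$ draws or the key, outputs $\key_{j,t}$ with probability at most $0.6^\ell$.
\end{lemma}

\begin{proof}
\emph{One grid.} There are $n>J$ free lines, each with $N=nW_{\rm g}A$ possible places for its level-$j$ mark. Under $\Prob_+$, each free line has a uniformly placed mark. Under $\Prob_r$, the mark of line $r$ is omitted. The law for $\sigma_j=-1$ is the average of the $\Prob_r$.

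Let $q=\lfloor N/(200\chi)\rfloor$, and let $T_r$ be the number of queries to line $r$. Stop the procedure just before its $(q+1)$st query to that line. Under $\Prob_r$, the place of the omitted mark is independent of the transcript. By \eqref{eq:kl}, the chain rule, and convexity, the stopped laws satisfy $\mathrm{KL}(\Prob_r\|\Prob_+)\le\chi q/N$. Pinsker's inequality then gives, for the unstopped laws,
\[
\mathrm{TV}(\Prob_+,\Prob_r)\le\Prob_+(T_r>q)+\tfrac1{20}.
\]
Since $\sum_rT_r\le n_0$, the first term is at most $n_0/(n(q+1))\le1/20$ on average over $r$. So the transcript laws for the two values of $\sigma_j$ are within distance $1/10$.

\emph{One bit.} A bit of the key affects two grids, which are independent given the bit. By the triangle inequality, the transcript laws for its two values are within distance $1/5$. It can therefore be guessed with probability at most $0.6$.

\emph{All bits.} Allow $n_0$ queries for each bit. At any time, let $\psi_g$ be the best achievable conditional probability of guessing bit $g$, given the answers from its two grids and its remaining budget. The $\ell$ pairs of grids are independent, and they remain so given the transcript. A query for bit $g$ changes only $\psi_g$ and does not increase it in expectation. So $\prod_g\psi_g$ is a supermartingale that starts at no more than $0.6^\ell$. At the end it bounds the conditional probability of guessing all bits.
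\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider a learner that plays $Jn_0$ episodes, and divide them into $J$ windows of length $n_0$. We compare the true experiment with a \emph{censored} one. In window $j$ of the censored experiment, only the grid marks of levels at most $j$ and the memory marks of levels at most $j-1$ are present. The memory marks of level $J$ never appear, so the censored transcript is independent of $\zeta$.

Consider a query $(w,a,b)$ to a cell of block $t$ during window $j$ of the censored experiment. Every missing mark of this block lies in one of the columns $\key_{j',t}$ with $j'\ge j$. For $j'>j$, that key is independent of the transcript so far. For $j'=j$, condition on the lower levels and on the level-$j$ draws of the other blocks. The transcript then depends on the remaining level-$j$ draws only through the queries of window $j$ to the grids of block $t$. There are at most $n_0$ such queries, one per episode, so Lemma~\ref{lem:key} applies. Thus $b$ is one of these columns with probability at most $J\,0.6^\ell$.

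Now condition on all hidden data except the positions. If the mark of a cell is missing in window $j$, it was also missing in all earlier windows, so its position is independent of the transcript. As $W_{\rm g}\ge W_{\rm m}$, the query hits a missing mark with probability at most $J\,0.6^\ell/(W_{\rm m}A)$.

An episode contains at most $6J$ queries. By \eqref{eq:kl} and the chain rule, the joint laws of the hidden data and the transcript satisfy
\[
\mathrm{KL}(\text{censored}\,\|\,\text{true})\le\chi\cdot Jn_0\cdot6J\cdot\frac{J\,0.6^\ell}{W_{\rm m}A}\le\frac{6J^5}{4000}\cdot\frac{W_{\rm g}}{W_{\rm m}}\cdot0.6^\ell<\frac18 .
\]
The last step uses $W_{\rm g}/W_{\rm m}\le42J^2$ and $0.6^\ell\le J^{-7}$. By Pinsker's inequality, the learner identifies $\zeta$ in the true experiment with probability less than $\frac12+\frac14$. By Lemma~\ref{lem:decode}, there is a realization of the hidden data for which it returns an $\varepsilon$-robust CCE with probability less than $3/4$. Finally,
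\[
Jn_0\gtrsim\frac{JSA}{\ell\chi}\gtrsim\frac{SAJ^3D}{\ell\varepsilon^2}\gtrsim\frac{SA_*D^4}{\varepsilon^2\log^4S}. \qedhere
\]
\end{proof}

\end{document}
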